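# A short proof of the limit theorem for model selection by characteristic functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Jiménez-Gamero, Batsidis and Alba-Fernández (2016) compare two possibly misspecified parametric models through their weighted $L^2$ distances to the empirical characteristic function. Their main theorem gives weighted chi-square and normal limits for the test statistic, and an estimator of the chi-square limit. We give a short proof in which one algebraic identity reduces the effect of estimation to a deterministic calculation. No limit law for the estimators is needed. We keep the original assumptions and state four conditions that the original proof uses tacitly: consistent estimators, nonsingular Hessians (for the chi-square results), a nonzero limit (for the uniform approximation), and a support condition (for positivity of the normal variance). Examples show that the printed statement is false or undefined if any of these is omitted.

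**Keywords** Empirical characteristic function · Model selection · Minimum distance · Misspecified models

## 1 Introduction

This paper concerns the problem of deciding which of two parametric models is closer to a sampled population, when neither model need contain it. Vuong (1989) treated the problem for the Kullback–Leibler distance. To cover models with intractable or irregular likelihoods, Jiménez-Gamero et al. (2016), hereafter JBA, used the distance between characteristic functions (CFs) given by

$$
\|c_1-c_2\|^2=\int |c_1(t)-c_2(t)|^2\,\mathrm dW(t),
$$

where $W$ is a probability measure on $\mathbb R^d$ with an everywhere positive density $w$. They fit each model by minimum integrated squared error (ISE), following Heathcote (1977), and take the difference of the two minima as the test statistic. Their main result, Theorem 4, describes its asymptotic behavior. Our aim is to prove that theorem more simply.

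The original proof first establishes the consistency and joint asymptotic normality of the estimators, and then expands the statistic around them. It draws on the strong law for $V$-statistics, a uniform convergence lemma of White (1981), a theorem of Randles (1982) on estimated parameters, continuity of eigenvalues, Fourier uniqueness and the Riemann–Lebesgue lemma.

We instead study the amount by which fitting lowers the criterion. By identity (1) below, this is the maximum of a term linear in the sampling error minus a nonrandom penalty. Discarding the penalty gives the normal limit. Replacing it by its quadratic approximation gives the chi-square limit. Only nonrandom functions are expanded, and the remainders depend on the sample through a single norm. The probabilistic tools are the strong law and central limit theorem for bounded vectors, and the theorems of Slutsky and Pólya.

The ideas behind this route have a long history. Comparing a criterion with a quadratic goes back to Chernoff (1954), and the comparison in our Lemma 2(b) is a pathwise form of the one in Pollard (1985). The closest precedent is Pollard (1980), who used differentiability in norm to study minimum distance statistics for correctly specified models. Shapiro (1991, 2000) obtained first- and second-order expansions of optimal values by functional delta methods. Spokoiny (2012) obtained second-order bounds by bracketing the criterion between two quadratics, and Spokoiny (2022) treated noise that is linear in the parameter. In the general theories, the remainder is controlled by a functional limit theorem or an empirical process bound. Here the Cauchy–Schwarz inequality is enough.

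The distance above is a maximum mean discrepancy (Sriperumbudur et al. 2010). From that literature we borrow the witness function of Gretton et al. (2012), and the practice of bounding the estimation error by the distance between sample and population (Briol et al. 2019; Chérief-Abdellatif and Alquier 2022). Related model comparison tests were given by Bounliphone et al. (2015) for fixed models and by Brück et al. (2023) for estimated ones.

Theorem 4 of JBA is not correct exactly as printed, because its proof relies on four conditions that its assumptions do not imply. We prove all its conclusions under the original assumptions together with these conditions, each imposed only where it is used.

Section 2 treats a single model. Section 3 states the theorem and locates the four conditions in the original proof. Section 4 shows that none of them can be omitted, and Sect. 5 concludes. The proofs are in Sect. 6.

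We close with some notation. A prime denotes transpose, and $P_*$ is conditional probability given the data. We write $\langle a_1,a_2\rangle=\operatorname{Re}\int a_1\overline{a_2}\,\mathrm dW$ whenever the integral exists, componentwise if $a_2$ is a vector. Let $e_x(t)=\exp(\mathrm i t'x)$. Every CF has norm at most 1. If a distribution $Q$ has CF $q$, Fubini's theorem gives $\int\langle e_x,a\rangle\,\mathrm dQ(x)=\langle q,a\rangle$ for $a\in L^2(W)$. All estimators are understood to be measurable.

## 2 Minimum ISE estimators

Let $X,X_1,X_2,\ldots$ be independent and identically distributed in $\mathbb R^d$, with CF $c$. Put

$$
c_n=\frac1n\sum_{j=1}^n e_{X_j},\qquad \delta_n=\|c_n-c\|.
$$

For a family of CFs $\mathcal F=\{f_\theta:\theta\in\Theta\subseteq\mathbb R^k\}$, define

$$
M(\theta)=\|c-f_\theta\|^2,\qquad I_n(\theta)=\|c_n-f_\theta\|^2 .
$$

The first two assumptions are those of JBA. The second is written in an equivalent complex form.

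**Assumption 1** The function $M$ has a unique minimizer $\theta_*\in\Theta$.

**Assumption 2** There are an open neighborhood $\Theta_1\subseteq\Theta$ of $\theta_*$ and a $W$-integrable function $b$ such that, for $W$-almost all $t$, the map $\theta\mapsto f_\theta(t)$ is twice continuously differentiable on $\Theta_1$ and satisfies there

$$
|\partial_jf_\theta(t)|^2\le b(t),\qquad |\partial_j\partial_lf_\theta(t)|\le b(t),\qquad 1\le j,l\le k.
$$

Write $f_*=f_{\theta_*}$, and let $\dot f_\theta$ be the gradient in $\theta$. Expanding the squares gives the identity on which the proof rests:

$$
I_n(\theta_*)-I_n(\theta)=2\langle c_n-c,\;f_\theta-f_*\rangle-\{M(\theta)-M(\theta_*)\}. \tag{1}
$$

Let $D_2(\theta)$ and $\hat D_2(\theta)$ be one half of the Hessians of $M$ and $I_n$, and put $V_F=D_2(\theta_*)$.

**Lemma 1** *Let Assumptions 1 and 2 hold.*

(a) *The map $\theta\mapsto f_\theta$ is continuously differentiable from $\Theta_1$ into $L^2(W)$. The functions $M$ and $I_n$ are twice continuously differentiable on $\Theta_1$.*

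(b) *We have $E(n\delta_n^2)\le1$. Almost surely, $\delta_n\to0$ and $\hat D_2\to D_2$ uniformly on $\Theta_1$.*

JBA define the estimator as a minimizer of $I_n$. After their Theorems 1 and 2, they also interpret it as a consistent root of $\nabla I_n=0$. The next assumption accommodates both readings.

**Assumption 3** The estimator $\hat\theta_n$ converges a.s. to $\theta_*$. There is a nonrandom neighborhood $K\subseteq\Theta$ of $\theta_*$ such that, a.s. for all large $n$, $\hat\theta_n$ minimizes $I_n$ on $K$.

**Proposition 1** *Let Assumptions 1 and 2 hold.*

(a) *Let $K\subseteq\Theta$ be a neighborhood of $\theta_*$ such that, for every $\varepsilon>0$,*
$$
\inf\{M(\theta):\theta\in K,\ |\theta-\theta_*|\ge\varepsilon\}>M(\theta_*).
$$
*Then every sequence of minimizers of $I_n$ on $K$ satisfies Assumption 3.*

(b) *If $V_F$ is nonsingular, every strongly consistent sequence of roots of $\nabla I_n=0$ satisfies Assumption 3.*

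The condition in (a) holds whenever $K$ is compact and $M$ is continuous on $K$. In particular, it holds for a closed ball in $\Theta_1$ centered at $\theta_*$. A function that is continuous on a compact parameter set and measurable in the data has a measurable minimizer (Jennrich 1969, Lemma 2). Estimators satisfying Assumption 3 therefore always exist.

Finally, define

$$
h_F(x;\theta)=\langle e_x-f_\theta,\dot f_\theta\rangle,\qquad
\bar h_F=\frac1n\sum_{j=1}^n h_F(X_j;\theta_*),\qquad
R_F=I_n(\theta_*)-I_n(\hat\theta_n).
$$

Thus $R_F$ is the gain from fitting the model.

**Lemma 2** *Under Assumptions 1–3, the following hold almost surely.*

(a) $R_F=o(\delta_n)$.

(b) *If $V_F$ is nonsingular, then $R_F=\bar h_F'V_F^{-1}\bar h_F+o(\delta_n^2)$.*

## 3 Model selection

### 3.1 Statement of the problem and main result

Let $\mathcal G=\{g_\gamma:\gamma\in\Gamma\subseteq\mathbb R^r\}$ be a second family, with corresponding objects $\gamma_*$, $g_*$, $\hat\gamma_n$, $h_G$, $V_G$ and $R_G$. Let $F_*$ and $G_*$ be the distributions with CFs $f_*$ and $g_*$. The quantity of interest and its estimator are

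$$
\mu=\|c-f_*\|^2-\|c-g_*\|^2,\qquad
T_n=\|c_n-f_{\hat\theta_n}\|^2-\|c_n-g_{\hat\gamma_n}\|^2 .
$$

One tests $H_0:\mu=0$ against $H_{1F}:\mu<0$ or $H_{1G}:\mu>0$. Put

$$
\xi(x)=\langle 2e_x-f_*-g_*,\;g_*-f_*\rangle,\qquad \sigma^2=\operatorname{var}\xi(X).
$$

Let $h(x;\theta,\gamma)$ stack $h_F(x;\theta)$ and $h_G(x;\gamma)$, and define

$$
A=E\{h(X;\theta_*,\gamma_*)h(X;\theta_*,\gamma_*)'\},\qquad V=\operatorname{diag}(V_F,V_G),
$$

$$
S=\operatorname{diag}(-V_F,V_G)\,V^{-1}AV^{-1}.
$$

The matrix $\hat S$ is obtained by replacing $V_F$ by $\hat V_F=\hat D_2(\hat\theta_n)$, $V_G$ by its analog $\hat V_G$, and $A$ by

$$
\hat A=\frac1n\sum_{j=1}^n h(X_j;\hat\theta_n,\hat\gamma_n)h(X_j;\hat\theta_n,\hat\gamma_n)'.
$$

Let $\lambda_j$ and $\hat\lambda_j$ be the eigenvalues of $S$ and $\hat S$, and set

$$
T_1=\sum_{j=1}^{k+r}\lambda_j\chi^2_{1j},\qquad \hat T_1=\sum_{j=1}^{k+r}\hat\lambda_j\chi^2_{1j}.
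$$

Here the $\chi^2_{1j}$ are chi-square variables with one degree of freedom, independent of each other and of the data.

**Theorem 1** *Let Assumptions 1–3 hold for both families. In (a) and (b), let $V_F$ and $V_G$ be nonsingular.*

(a) *If $f_*=g_*$, then $nT_n\xrightarrow{\mathcal L}T_1$.*

(b) *Almost surely, the conditional law of $\hat T_1$ converges weakly to the law of $T_1$. If $f_*=g_*$ and some $\lambda_j\ne0$, then*
$$
\sup_x\big|P(nT_n\le x)-P_*(\hat T_1\le x)\big|\xrightarrow{\text{a.s.}}0 .
$$
*Under $H_{1F}$, $P_*(\hat T_1>nT_n)\xrightarrow{\text{a.s.}}1$. Under $H_{1G}$, $P_*(\hat T_1<nT_n)\xrightarrow{\text{a.s.}}1$.*

(c) *We have $\sqrt n(T_n-\mu)\xrightarrow{\mathcal L}N(0,\sigma^2)$. Moreover, $\sigma^2>0$ if $f_*\ne g_*$ and both $F_*$ and $G_*$ are concentrated on the support of $X$. The latter condition is automatic when the support is $\mathbb R^d$.*

*Remark 1* For the normal limit in (c), the proof uses Assumption 2 only through continuity of $\theta\mapsto f_\theta$ in $L^2(W)$ at $\theta_*$. For (a), it uses only differentiability of this map at $\theta_*$ and the second-order expansion of $M$ there. The same applies to $\mathcal G$.

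### 3.2 Relation to the original statement

Theorem 1 contains every conclusion of Theorem 4 of JBA. The four conditions made explicit here enter their argument as follows.

1. *Consistency.* The proof of their Theorem 1 infers it from pointwise convergence of $I_n$, which is not sufficient.
2. *Nonsingularity.* Their statement contains $V^{-1}$. The proof of their Theorem 2 asserts that the Hessian is positive definite, but a unique minimum does not imply this.
3. *A nonzero eigenvalue.* The proof of their Theorem 4(b) applies Pólya's theorem, which requires a continuous limit.
4. *The support.* The proof of their Theorem 5 passes from $\sigma^2=0$ to constancy of $\xi$ on all of $\mathbb R^d$. This step is justified when $X$ has full support, a special case of our condition.

## 4 Some examples

Take $d=1$. The CFs of distributions on $\{0,1,2\}$ form a Euclidean triangle with vertices $e_0,e_1,e_2$. An injective, twice continuously differentiable curve in this triangle is an identifiable model. It satisfies Assumption 2 whenever $\theta_*$ is an interior parameter value.

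In the first three examples, $c$ is the centroid and we use orthonormal coordinates with origin $c$. If $c_n=(x_n,y_n)$, then $\sqrt n(x_n,y_n)$ converges in law to a nonsingular centered normal vector $(Z_1,Z_2)$. We fix a small $\eta>0$ and write $x^+=\max(x,0)$.

### 4.1 An inconsistent global minimizer

Let $g_\gamma=(\gamma,0)$ for $|\gamma|<\eta$. Let $\mathcal F$ begin with the same segment, turn through the first quadrant away from the origin, and end by descending the open segment $\{(0,y):0<y<\eta\}$.

Assumptions 1 and 2 hold, with $f_*=g_*=c$ and $V_F=V_G=1$. Since $h_F=h_G$ at the projections, $T_1=0$. However, with global minimizers and $c_n$ near the origin,

$$
nT_n=-n\{(y_n^+)^2-x_n^2\}^+\xrightarrow{\mathcal L}-\{(Z_2^+)^2-Z_1^2\}^+ .
$$

This limit is negative with positive probability. Hence (a) can fail without consistency.

### 4.2 A singular Hessian

For $f_\theta=(\theta^3,0)$, $|\theta|\le\eta$, we have $M(\theta)=\theta^6$. Assumptions 1–3 hold for the global minimizer, but $V_F=0$ and $S$ is undefined.

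### 4.3 A zero limit

Let $f_\theta=(\theta,0)$ and $g_\gamma=(\gamma,(\gamma^+)^3)$, with parameters in $[-\eta,\eta]$, and use global minimizers. Assumptions 1–3 hold, with $f_*=g_*$ and $V_F=V_G=1$. Again $T_1=0$.

Suppose that $c_n$ is near the origin and $y_n<0$. If $x_n<0$, both models are at distance $|y_n|$ from $c_n$, so $T_n=0$. If $x_n>0$, then $\mathcal G$ is strictly farther away, so $T_n<0$. Both events have positive limiting probability. Thus, for some $p>0$ and all large $n$,

$$
p\le P(nT_n=0)\le1-p .
$$

On the other hand, $P_*(\hat T_1=0)$ is either 0 or 1. The jumps of the two distribution functions at zero differ by at least $p$, so the supremum in (b) is at least $p/2$.

### 4.4 Zero variance for distinct projections

Let $c=(e_0+e_1)/2$. Take as models two distinct closed segments inside the triangle, parallel to the side $[e_0,e_1]$, with midpoints on its perpendicular bisector. Parametrize them by arc length and use global minimizers.

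Assumptions 1–3 hold, with $V_F=V_G=1$. The projections are the two midpoints, so $f_*\ne g_*$. Since $g_*-f_*$ is orthogonal to $e_1-e_0$, we have $\xi(0)=\xi(1)$ and hence $\sigma^2=0$. This example also contradicts Theorem 5 of JBA as printed.

## 5 Conclusions

Under the conditions of Theorem 1, both limit laws follow from identity (1), which expresses the gain from fitting a model in terms of the sampling error. The gain is negligible at the scale $n^{-1/2}$. When the Hessian is nonsingular, it is asymptotically a quadratic form in a sample mean at the scale $n^{-1}$. When the limit $T_1$ is zero, the estimated chi-square approximation need not be uniformly valid, and calibrating the test in that case requires a different argument.

## 6 Proofs

*Proof of Lemma 1* (a) For $\theta\in\Theta_1$, the quotient $|f_{\theta+s}-f_\theta-s'\dot f_\theta|^2/|s|^2$ tends to zero $W$-almost everywhere as $s\to0$. For small $s$ it is at most $4kb$. Dominated convergence gives differentiability in $L^2(W)$, and also continuity of $\dot f_\theta$.

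For any CF $a$, the first two derivatives of $|a-f_\theta|^2$ are dominated by a multiple of $1+b$. We may therefore differentiate under the integral sign, obtaining the continuous functions

$$
\begin{aligned}
\tfrac12\partial_j\|a-f_\theta\|^2&=-\langle a-f_\theta,\partial_jf_\theta\rangle,\\
\tfrac12\partial_j\partial_l\|a-f_\theta\|^2&=\langle\partial_jf_\theta,\partial_lf_\theta\rangle-\langle a-f_\theta,\partial_j\partial_lf_\theta\rangle .
\end{aligned}\tag{2}
$$

(b) Integrating $E|c_n(t)-c(t)|^2\le1/n$ gives the first claim. By the strong law and Fubini's theorem, almost surely $c_n(t)\to c(t)$ for $W$-almost all $t$. Since $|c_n-c|\le2$, dominated convergence gives $\delta_n\to0$ and $\int|c_n-c|\,b\,\mathrm dW\to0$. By (2), the last integral bounds every entry of $\hat D_2-D_2$ on $\Theta_1$. □

*Proof of Proposition 1* (a) The left side of (1) is nonnegative at $\hat\theta_n$. Hence $M(\hat\theta_n)-M(\theta_*)\le4\delta_n\to0$ a.s., which forces $\hat\theta_n\to\theta_*$.

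(b) As a nonsingular Hessian at an interior minimum, $V_F$ is positive definite. By Lemma 1, there is a ball $K$ centered at $\theta_*$ on which $I_n$ is a.s. convex for all large $n$. A stationary point in $K$ then minimizes $I_n$ on $K$. □

*Proof of Lemma 2* Fix a sample path on which $\delta_n\to0$ and the assertions of Assumption 3 hold. The rest of the argument is deterministic.

(a) For large $n$ we have $R_F\ge0$, because $\theta_*\in K$. The term in braces in (1) is nonnegative, so

$$
0\le R_F\le2\delta_n\|f_{\hat\theta_n}-f_*\|=o(\delta_n).
$$

(b) Since $\theta_*$ is an interior minimum, $V_F$ is positive definite and $\nabla M(\theta_*)=0$. By (2), the latter means that $\langle c-f_*,\dot f_{\theta_*}\rangle=0$. Therefore

$$
E\,h_F(X;\theta_*)=0,\qquad \bar h_F=\langle c_n-c,\dot f_{\theta_*}\rangle=O(\delta_n). \tag{3}
$$

Insert into (1) the two nonrandom expansions

$$
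\|f_{\theta_*+s}-f_*-s'\dot f_{\theta_*}\|=o(|s|),\qquad M(\theta_*+s)-M(\theta_*)=s'V_Fs+o(|s|^2).
$$

By the Cauchy–Schwarz inequality, every sequence $s_n\to0$ satisfies

$$
I_n(\theta_*)-I_n(\theta_*+s_n)=2\bar h_F's_n-s_n'V_Fs_n+o(\delta_n|s_n|+|s_n|^2). \tag{4}
$$

The quadratic $2\bar h_F's-s'V_Fs$ has maximum $q_n=\bar h_F'V_F^{-1}\bar h_F$, attained at $s=V_F^{-1}\bar h_F$.

First take $s_n=V_F^{-1}\bar h_F=O(\delta_n)$. For large $n$ we have $\theta_*+s_n\in K$, so the left side of (4) is at most $R_F$. Hence $R_F\ge q_n+o(\delta_n^2)$.

Next take $s_n=\hat\theta_n-\theta_*$. The left side of (4) is now $R_F\ge0$. By (3) and positive definiteness, $|s_n|^2=O(\delta_n|s_n|)$, that is, $s_n=O(\delta_n)$. Hence (4) gives $R_F\le q_n+o(\delta_n^2)$. □

*Proof of Theorem 1* The definitions give

$$
T_n=\frac1n\sum_{j=1}^n\xi(X_j)-R_F+R_G, \tag{5}
$$

where $\xi$ is bounded and continuous, with $E\xi(X)=\mu$. By Lemma 1(b), $n\delta_n^2=O_P(1)$.

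(a) If $f_*=g_*$, then $\xi=0$. Put

$$
J=\operatorname{diag}(-V_F^{-1},V_G^{-1}),\qquad Y_n=n^{-1/2}\sum_{j=1}^n h(X_j;\theta_*,\gamma_*).
$$

The summands are bounded and, by (3), centered. Thus (5), Lemma 2(b) and the central limit theorem give

$$
nT_n=Y_n'JY_n+o_P(1)\xrightarrow{\mathcal L}Y'JY,\qquad Y\sim N(0,A).
$$

To identify this law, let $U$ be diagonal, with $k$ entries $-1$ followed by $r$ entries $1$. Then $S=U(AJ)U^{-1}$, so $S$ has the same eigenvalues as the symmetric matrix $A^{1/2}JA^{1/2}$. Diagonalizing that matrix shows that $Y'JY$ has the law of $T_1$. This identification does not use $f_*=g_*$.

(b) By Lemma 1, $\hat V_F\to V_F$ and $\hat V_G\to V_G$ a.s. Hence $\hat J=\operatorname{diag}(-\hat V_F^{-1},\hat V_G^{-1})$ exists for large $n$ and tends to $J$. By Lemma 1(a), as $\theta\to\theta_*$, each component of $h_F$ satisfies

$$
\sup_x|h_{F,j}(x;\theta)-h_{F,j}(x;\theta_*)|
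\le2\|\partial_jf_\theta-\partial_jf_{\theta_*}\|+\|f_\theta-f_*\|\,\|\partial_jf_{\theta_*}\|\to0 .
$$

The same holds for $h_G$. Since $h(\cdot\,;\theta_*,\gamma_*)$ is bounded, replacing the estimators in $\hat A$ by their limits changes it by $o(1)$ a.s. The ordinary strong law then gives $\hat A\to A$ a.s.

By the algebra in (a), the conditional law of $\hat T_1$ is that of $\hat Y'\hat J\hat Y$ with $\hat Y\sim N(0,\hat A)$. On almost every path, $N(0,\hat A)$ converges weakly to $N(0,A)$ and $\hat J\to J$. Slutsky's theorem proves the first claim.

If some $\lambda_j\ne0$, then $T_1$ has a continuous distribution function. Weak convergence to a continuous distribution function is uniform (Pólya's theorem; van der Vaart 1998, Lemma 2.11). Applying this to both $nT_n$ and $\hat T_1$ proves the second claim.

Finally, (5), Lemma 2(a) and the strong law give $T_n\to\mu$ a.s. Thus $nT_n\to-\infty$ under $H_{1F}$ and $nT_n\to\infty$ under $H_{1G}$. The conditional laws of $\hat T_1$ converge and are therefore tight, which proves the remaining claims.

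(c) By Lemma 2(a), $\sqrt nR_F$ and $\sqrt nR_G$ are $o_P(1)$. The normal limit follows from (5) and the central limit theorem.

If $\sigma^2=0$, the continuous function $\xi$ is constant on the support of $X$. When $F_*$ and $G_*$ are concentrated on that support, it follows that

$$
0=\int\xi\,\mathrm dG_*-\int\xi\,\mathrm dF_*=2\|g_*-f_*\|^2 .
$$

Since $w>0$ and CFs are continuous, $f_*=g_*$. □
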